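# One Decibel per Doubling: Exact Edge Asymptotics of the Quasi-Newton Fixed Point Algorithm for Total Variation Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-Newton fixed point algorithm for total variation (TV) deblurring uses the metric $Q=K^TK+\epsilon B^TB$, where $K$ is the blur and $B$ is the gradient. With this metric the iteration has a limit under grid refinement, and in that limit no iterate can have a jump. In this paper, we determine how the iterates approach an image with edges. For a smooth blur and a nondegenerate piecewise constant minimizer, the $k$-th iterate replaces each edge by a layer with a universal cubic profile. The half-width of the layer is $k^{-1/3}\psi$, where $\psi$ solves a singular differential equation along the edge. Hence the squared error is asymptotic to an explicit multiple of $k^{-1/3}$, and the peak signal-to-noise ratio (PSNR) gains about one decibel each time the iteration count is doubled. We further show, without nondegeneracy, that no minimizer with an edge is approached at a faster order.

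**Keywords:** fixed-point algorithm; primal-dual; total variation; image deblurring; self-similar asymptotics

## 1. Introduction

The TV model recovers an image from blurred data $b$ by minimizing a sum of two convex functions,
$$E(u)=\mu\,\mathrm{TV}(u)+f_2(u),\qquad f_2(u)=\tfrac12\|Ku-b\|_2^2 . \tag{1.1}$$
Its main attraction is that minimizers may have sharp edges. Fixed-point algorithms for such models were introduced for denoising in [2] and extended to general smooth data terms in [3, 4]. Chen [1] replaced the gradient step of these algorithms by a quasi-Newton step, proved convergence in finite dimensions, and chose the metric $Q=K^TK+\epsilon B^TB$ in the experiments. The resulting algorithm is called $\mathrm{FP^2O_\kappa\_QN}$, and it was assessed by plotting the PSNR against the iteration number.

Later work on primal-dual methods gives two kinds of rates. On a fixed grid, eventual linear convergence holds under suitable assumptions [6, 7], with constants that depend on the grid. Rates independent of the grid were obtained by Jacobs, Léger, Li and Osher [8]. They preconditioned a primal-dual method by the Laplacian and bounded the objective error of its averaged iterates for TV denoising. Chizat [9] developed their argument for proximal gradient methods on spaces of measures and found tight orders for the objective error. These orders include $k^{-2/3}$ for nondegenerate spikes in one dimension. The results of [8, 9] give orders of decay of the objective. They do not give the shape of the iterates or the asymptotic constants.

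In this paper, we ask what the iterates of the algorithm of [1] look like, and what law their PSNR curve follows. Let the minimizer $u^*$ be piecewise constant and nondegenerate, with jump $a$ across a system of curves $\Gamma$. For the unrelaxed algorithm we prove that
$$\|u^k-u^*\|_2^2\sim\frac{33}{280}\,k^{-1/3}\int_\Gamma a^2\psi\,ds,\qquad\text{where}\quad -\psi''+q\psi=\frac{3a\epsilon}{2\mu}\,\psi^{-2}\ \text{ on }\Gamma . \tag{1.2}$$
Here $q$ is the potential in the second variation of the edge, and $k^{-1/3}\psi(s)$ is the half-width of the restored edge at the point $s$. The result concerns the last iterate, allows curved edges, and holds for every initial image in $H^1$. To our knowledge, no limit profile or exact constant of this kind was known for an iterative TV solver.

The analysis is carried out in the continuum limit of the algorithm, with a smooth blur kernel. Errors and PSNR values are measured against the minimizer. On a fixed grid, such a law can be expected only while the layer is wider than a pixel.

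The paper has four further sections. Section 2 recalls the algorithm and introduces the edge profile. Section 3 proves (1.2) by constructing an approximate orbit whose defects are summable, and then treats arbitrary data. Section 4 gives examples, and Section 5 concludes.

## 2. Fixed-point algorithm and edge profile

### 2.1. Existing algorithm and its continuum limit

Images are functions on the torus $\mathbb T=\mathbb R^2/\mathbb Z^2$, and TV is isotropic. Let $b\in L^2$ and $Ku=g*u$, where $g\in C^\infty(\mathbb T)$ and $\int g=1$. Put $B=\nabla$, $B^*=-\operatorname{div}$ and $f_2'(u)=K^*(Ku-b)$. The operator
$$Q=K^*K+\epsilon B^*B$$
is an isomorphism from $H^1$ onto $H^{-1}$. The operator $A=BQ^{-1}B^*$ satisfies $0\le A\le\epsilon^{-1}I$ on $L^2$. For a positive semidefinite operator $M$ we write $\|x\|_M^2=\langle x,Mx\rangle$.

Let $P$ be the pointwise projection onto the unit disc. If $p=\lambda v/\mu$, where $v$ is the dual variable of [1], then one step of the algorithm is the map $T(u,p)=(u^+,p^+)$ given by
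$$
\begin{cases}
u^{1/2}=u-Q^{-1}f_2'(u),\\
p^+=P\big(\tfrac{\lambda}{\mu}Bu^{1/2}+(I-\lambda A)p\big),\\
u^+=u^{1/2}-\mu Q^{-1}B^*p^+ .
\end{cases}\tag{2.1}
$$
We study the Picard sequence $w^k=(u^k,p^k)$ of $T_\kappa=\kappa I+(1-\kappa)T$. Throughout the paper,
$$0<\lambda<\tfrac43\epsilon,\qquad 0\le\kappa<1,\qquad u^0\in H^1,\qquad |p^0|\le1 .$$
This range includes the ratio $\lambda/\epsilon=5/4$ of the Gaussian noise experiments in [1].

Set $G=\lambda^{-1}I-A$ and $z=Bu^+-\mu G(p^+-p)$. By the characterization of a projection, (2.1) gives
$$Q(u^+-u)+f_2'(u)+\mu B^*p^+=0,\qquad |p^+|\le1,\qquad p^+\cdot z=|z| . \tag{2.2}$$

To relate (2.1) to the discrete algorithm, consider an $L\times L$ grid and identify grid functions with step functions. Let $B_L$ be $L$ times the forward difference. Let $K_L$ have symbol $\hat g(\ell)$ for $|\ell|_\infty<L/2$ and zero otherwise, and let $b_L$ consist of the cell averages of $b$.

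**Proposition 2.1.** *Start all iterations at zero. For each fixed $k$, the discrete iterate $u_L^k$ converges to $u^k$ in $L^2$ as $L\to\infty$.*

*Proof.* We have $u^{1/2}=Q^{-1}(K^*b+\epsilon B^*Bu)$. Thus the update of $(u,Bu,p)$ uses only $P$ and the operators $Q^{-1}K^*$, $Q^{-1}B^*$, $BQ^{-1}K^*$ and $BQ^{-1}B^*$. The symbols of their discrete versions are bounded uniformly in $L$ and converge at every frequency. Hence these operators converge strongly. Since $P$ is pointwise and nonexpansive, induction on $k$ gives the claim. ∎

### 2.2. Proposed edge profile

Let $\Gamma$ be a nonempty finite union of disjoint smooth simple closed curves, and let $\Omega_j$ be the components of its complement. Let $u^*$ be constant on each $\Omega_j$, with a nonzero jump across each curve. Denote by $a>0$ the size of the jump, by $\nu$ the unit normal pointing to the higher side, and by $d$ the distance to $\Gamma$.

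**Definition 2.2.** The function $u^*$ is a *nondegenerate minimizer* if the following conditions hold.

- **(A1)** There are a smooth field $p^*$ and $c_0>0$ such that $\mu\operatorname{div}p^*=f_2'(u^*)$, $p^*=\nu$ on $\Gamma$, and $|p^*|\le1-c_0d^2$.
- **(A2)** The functions $K1_{\Omega_j}$ are linearly independent.

Condition (A2) holds whenever $K$ is injective, for example for a Gaussian blur. Condition (A1) is a strict form of the optimality condition, in the spirit of the non-degenerate source condition of [10]. Integration by parts gives
$$E(u)-E(u^*)=\mu\int\big(|Du|-p^*\cdot Du\big)+\tfrac12\|K(u-u^*)\|_2^2 . \tag{2.3}$$
If the right side vanishes, then $u$ is constant on each $\Omega_j$, and $u=u^*$ by (A2). So $u^*$ is the unique minimizer.

Near $\Gamma$ we use coordinates $x=\gamma(s)+n\nu(s)$, where $s$ is arclength. Write $\mathbf e=\gamma'$ and $\nu'=\omega\mathbf e$. Then $dx=(1+\omega n)\,ds\,dn$, and
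$$\operatorname{div}(\alpha\nu+\beta\mathbf e)=\alpha_n+\frac{\omega\alpha+\beta_s}{1+\omega n}. \tag{2.4}$$
Suppose that a smooth field $F$ satisfies
$$F=\nu\ \text{ on }\Gamma,\qquad F\cdot\mathbf e=-\beta_1n+O(n^2),\qquad |F|^2=1-\beta_2n^2+O(n^3).$$
Then $F\cdot\nu=1-\frac12(\beta_1^2+\beta_2)n^2+O(n^3)$, and (2.4) yields
$$\operatorname{div}F=\omega-(\omega^2+\beta_1'+\beta_1^2+\beta_2)\,n+O(n^2). \tag{2.5}$$
Define
$$\eta=f_2'(u^*)/\mu,\qquad q=-\omega^2-\partial_\nu\eta\quad\text{on }\Gamma .$$
The function $q$ depends only on the problem (1.1), and not on the algorithm.

**Lemma 2.3.** *For a nondegenerate minimizer, the equation*
$$-\psi''+q\psi=\frac{3a\epsilon}{2\mu}\,\psi^{-2} \tag{2.6}$$
*has exactly one smooth positive solution on $\Gamma$.*

*Proof.* Apply (2.5) to $p^*$. It gives $q=\beta_1'+\beta_1^2+\beta_2$, and $\beta_2>0$ by (A1). Hence
$$\int_\Gamma(\phi'^2+q\phi^2)=\int_\Gamma\big((\phi'-\beta_1\phi)^2+\beta_2\phi^2\big),$$
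so $-\partial_s^2+q$ is positive definite. On each curve its principal eigenfunction is positive. Small multiples of this eigenfunction are subsolutions of (2.6), and large multiples are supersolutions. Therefore a smooth solution lies between them. For uniqueness, subtract the equations for two solutions and pair with their difference. The left side is nonnegative and the right side is nonpositive, so the difference is zero. ∎

For large $t$, put
$$\delta=t^{-1/3},\qquad \tau=\frac{n}{\psi(s)},\qquad S_t=\{|\tau|<\delta\},\qquad \Phi(x)=\frac{3x-x^3}{2}.$$
Let $f$ be constant on each $\Omega_j$, with jump $[f]$ in the direction $\nu$. We smooth its edges by setting
$$\Sigma_tf=f+\frac{[f]}2\big(\Phi(\tau/\delta)-\operatorname{sign}\tau\big)1_{S_t}.$$
The *edge profile* is $U_t=\Sigma_tu^*$. It is a $C^1$ function, and
$$\nabla U_t=\frac{3a}{4}\big(t^{1/3}-t\tau^2\big)1_{S_t}\nabla\tau . \tag{2.7}$$
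In particular, $\|U_t\|_{H^1}$ has order $t^{1/6}$.

## 3. Convergence analysis

Constants in this section may depend on the data, the parameters and $w^0$, but not on $k$ or $t$. We write $R=T-I$ and $h=1-\kappa$.

### 3.1. Properties of the fixed-point operator

Choose $\theta\in(3/4,1]$ with $\theta\lambda<\epsilon$. Then $G_1=\lambda^{-1}I-\theta A$ is coercive, and $G=G_1-(1-\theta)A$. This splitting is due to Li and Yan [5]. The norm
$$\|(u,p)\|^2=\|u\|_Q^2+\mu^2\|p\|^2_{G_1+(1-\theta)A}$$
is equivalent to the norm of $H^1\times L^2$. The first lemma is a version of the estimates in [1, 5].

**Lemma 3.1.** *There is $c_1>0$ such that, for all $w,w'$,*
$$\|T_\kappa w-T_\kappa w'\|^2\le\|w-w'\|^2-c_1\|Rw-Rw'\|^2 .$$

*Proof.* By convexity of the squared norm, it suffices to treat $\kappa=0$. In this proof, $u,u^+,y,y^+$ denote the differences of $u,u^+,\mu p,\mu p^+$ between the two points. From (2.2),
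$$Q(u^+-u)+K^*Ku+B^*y^+=0,\qquad \langle y^+,Bu^+-G(y^+-y)\rangle\ge0 .$$
Pairing the equation with $2u^+$ gives
$$\|u^+\|_Q^2-\|u\|_Q^2+\|u^+-u\|_Q^2+2\langle Ku,Ku^+\rangle+2\langle y^+,G(y^+-y)\rangle\le0 .$$
Since $K^*K\le Q$, the same equation also gives
$$\|u^+-u\|_Q^2+2\langle Ku,Ku^+\rangle=\|y^+\|_A^2+2\|Ku\|_2^2-\|K^*Ku\|_{Q^{-1}}^2\ge\|y^+\|_A^2+\|Ku\|_2^2 .$$
Moreover,
$$2\langle y^+,G(y^+-y)\rangle\ge\|y^+\|_{G_1}^2-\|y\|_{G_1}^2+\|y^+-y\|_{G_1}^2-(1-\theta)\big(3\|y^+\|_A^2+\|y\|_A^2\big).$$
Thus the squared distance decreases by at least
$$\|y^+-y\|_{G_1}^2+(4\theta-3)\|y^+\|_A^2+\|Ku\|_2^2 .$$
The claim follows because $\|u^+-u\|_Q\le\|y^+\|_A+\|Ku\|_2$. ∎

Since $w^{k+1}-w^k=hRw^k$, the sequence $\|Rw^k\|$ is nonincreasing. The next lemma compares the iterates with an approximate orbit.

**Lemma 3.2.** *Given points $W^{k_0},\dots,W^k$, set $e_j=\|T_\kappa W^j-W^{j+1}\|$ and $D=\|w^{k_0}-W^{k_0}\|+\sum_{j=k_0}^{k-1}e_j$. Then*
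$$\max_{k_0\le j\le k}\|w^j-W^j\|\le D,\qquad \sum_{j=k_0}^{k-1}\|Rw^j-RW^j\|^2\le 3D^2/c_1 .$$

*Proof.* Let $x_j=\|w^j-W^j\|$ and $x_j'=\|T_\kappa w^j-T_\kappa W^j\|$. Then $x_j'\le x_j$ and $x_{j+1}\le x_j'+e_j$, which proves the first bound. Also,
$$c_1\|Rw^j-RW^j\|^2\le x_j^2-x_j'^2\le x_j^2-x_{j+1}^2+2De_j .$$
Summation proves the second bound. ∎

**Lemma 3.3.** *Let $V,Z\in H^1$ and $|Y|\le1$, and suppose that $Y\cdot\nabla(V+Z)=|\nabla(V+Z)|$. Put $r=QZ+f_2'(V)+\mu B^*Y$. Then*
$$\|T(V,Y)-(V+Z,Y)\|\le C\|r\|_{H^{-1}} .$$

*Proof.* At the point $(V,Y)$, the scheme (2.1) reads
$$p^+=P\big(Y+\tfrac\lambda\mu B(V+Z-Q^{-1}r)\big),\qquad u^+=V+Z-Q^{-1}r-\mu Q^{-1}B^*(p^+-Y).$$
The hypothesis gives $P(Y+\frac\lambda\mu B(V+Z))=Y$. Now use the nonexpansiveness of $P$. ∎

**Lemma 3.4.** *For $v\in H^1$ and $w=(u,p)$,*
$$E(u^+)\le E(v)+C\|Rw\|\big(1+\|\nabla(u^+-v)\|_2\big). \tag{3.1}$$
*If $\kappa=0$, then the average $\bar u^{k,m}=\frac1m\sum_{j=k+1}^{k+m}u^j$ satisfies*
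$$E(\bar u^{k,m})\le E(v)+\frac Cm\Big(1+\|\nabla(u^k-v)\|_2^2+\sum_{j=k}^{k+m-1}\|Rw^j\|^2\Big). \tag{3.2}$$

*Proof.* By (2.2), $f_2'(u^+)+\mu B^*p^+=-\epsilon B^*B(u^+-u)$. Convexity of $f_2$ and the relation $p^+\cdot z=|z|$ give
$$\mu\|z\|_1+f_2(u^+)\le E(v)-\epsilon\langle\nabla(u^+-u),\nabla(u^+-v)\rangle-\mu^2\langle p^+,G(p^+-p)\rangle .$$
Since $\|z-\nabla u^+\|_1\le C\|Rw\|$, this proves (3.1).

For (3.2), sum the inequality over the $m$ steps. By polarization, the two inner products are bounded by telescoping terms plus $C\|Rw^j\|^2$. The average of the fields $z$ differs from $\nabla\bar u^{k,m}$ by $\mu G(p^{k+m}-p^k)/m$, which is $O(1/m)$ in $L^2$. Jensen's inequality completes the proof. ∎

### 3.2. An approximate orbit

In this subsection $u^*$ is a nondegenerate minimizer. Near $\Gamma$, put
$$N=\frac{\nabla\tau}{|\nabla\tau|},\qquad c(s)=q-\frac{\psi''}{\psi}=\frac{3a\epsilon}{2\mu\psi^3}>0 . \tag{3.3}$$
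Inside the layer, all the profiles $U_t$ have the same level curves, with unit normal $N$. We first adapt the field $p^*$ to these curves, as in the classical construction of a calibration from a foliation. We use the fields
$$\mathcal C\Theta=\Theta_n\mathbf e-\frac{\Theta_s}{1+\omega n}\nu ,$$
which are divergence free by (2.4).

**Lemma 3.5.** *There is a field $\hat p$ that satisfies (A1), possibly with a smaller $c_0$, and*
$$\hat p=N-\tfrac12cn^2\nu+O(n^3)\quad\text{near }\Gamma. \tag{3.4}$$

*Proof.* Let $\Theta=\int_0^n(N-p^*)\cdot\mathbf e\,dn'$ and $p_1=p^*+\mathcal C\Theta$. Then $\Theta=O(n^2)$ and $\operatorname{div}p_1=\eta$. Also $p_1-N=\zeta\nu$, with $\zeta=0$ on $\Gamma$.

Formula (2.5) applies to $N$ with $\beta_1=\psi'/\psi$ and $\beta_2=0$. Hence
$$\operatorname{div}(\zeta\nu)=\eta-\operatorname{div}N=-cn+O(n^2),$$
and (2.4) gives $\zeta=-\frac12cn^2+O(n^3)$. Thus $p_1$ satisfies (3.4). Consequently there are $r_0,c_2>0$ such that $|p^*|,|p_1|\le1-c_2n^2$ for $|n|\le r_0$.

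For any $\sigma>0$, there is a smooth cutoff $0\le\chi(n)\le1$ that equals $1$ near zero, is supported in $|n|<r_0$, and satisfies $|n\chi'|\le\sigma$. It is obtained by cutting off in the variable $\log|n|$. Set
$$\hat p=p^*+\mathcal C(\chi\Theta)=(1-\chi)p^*+\chi p_1+\chi'\Theta\,\mathbf e .$$
The convex combination has length at most $1-c_2n^2$ and tangential component $O(n)$. The last term is tangential and has length at most $C\sigma|n|$. So $|\hat p|^2\le1-c_2n^2+C(\sigma+\sigma^2)n^2$, and a small $\sigma$ proves the lemma. ∎

Next we compute the effect of the smoothing on the data term. For smooth $\phi$,
$$\langle U_t-u^*,\phi\rangle=\int_\Gamma\frac{a\psi\delta}{2}\int_{-1}^1(\Phi(x)-\operatorname{sign}x)\,\phi(s,\delta\psi x)\,(1+\omega\delta\psi x)\,dx\,ds .$$
The function $\Phi-\operatorname{sign}$ is odd, with first moment $-1/5$. Taylor expansion therefore gives
$$\langle U_t-u^*,\phi\rangle=-\frac{\delta^2}{10}\int_\Gamma a\psi^2(\partial_\nu\phi+\omega\phi)\,ds+O(\delta^4\|\phi\|_{C^3}). \tag{3.5}$$
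Take for $\phi$ the translates of the kernel of $K^*K$. We obtain a smooth function $\rho$ with
$$K^*K(U_t-u^*)=\delta^2\rho+O(\delta^4)\quad\text{uniformly on }\mathbb T.$$

**Lemma 3.6.** *There are a function $\tilde u$, constant on each $\Omega_j$, and a Lipschitz field $\xi$ such that*
$$\mu\operatorname{div}\xi=\rho+K^*K\tilde u\ \text{ on }\mathbb T,\qquad \xi=\tfrac16c\psi^2\nu\ \text{ on }\Gamma .$$

*Proof.* Let $\nu_j$ be the outer normal of $\Omega_j$. The conditions
$$\int_{\Omega_j}(\rho+K^*K\tilde u)=\frac\mu6\int_{\partial\Omega_j}c\psi^2\,\nu\cdot\nu_j$$
form a linear system for the values of $\tilde u$. Its matrix is the Gram matrix of the functions $K1_{\Omega_j}$, so it is solvable by (A2).

With this $\tilde u$, the Neumann problems
$$\mu\Delta\phi_j=\rho+K^*K\tilde u\ \text{ in }\Omega_j,\qquad \nu\cdot\nabla\phi_j=\tfrac16c\psi^2\ \text{ on }\partial\Omega_j$$
are compatible. Their solutions are smooth up to the boundary. Let $\beta(s)$ be the tangential trace of $\nabla\phi_j$. Near each boundary curve, subtract $\mathcal C(\chi(n)\,n\beta(s))$ from $\nabla\phi_j$. This removes the tangential trace and changes neither the divergence nor the normal trace. The resulting fields agree on $\Gamma$, so they form a Lipschitz field $\xi$. ∎

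We now define $W_t=(V_t,Y_t)$ by
$$V_t=\Sigma_t(u^*+\delta^2\tilde u),\qquad Y_t=\begin{cases}N&\text{on }S_t,\\ \hat p+\delta^2\xi&\text{elsewhere.}\end{cases}$$
Note that $\|V_t-U_t\|_{H^1}=O(\delta^{3/2})$. Applying the expansion (3.5) also to $\tilde u$, we get the uniform estimates
$$K^*K(V_t-u^*)=\delta^2\mu\operatorname{div}\xi+O(\delta^4),\qquad K(V_t-u^*)=O(\delta^2). \tag{3.6}$$

**Lemma 3.7.** *For large $t$, we have $|Y_t|\le1$, and $Y_t\cdot\nabla V_{t'}=|\nabla V_{t'}|$ for all $t'\ge t$. Moreover,*
$$\|T_\kappa W_t-W_{t+h}\|=O(t^{-7/6}), \tag{3.7}$$
$$\|RW_t\|+\|V_{t+1}-V_t\|_{H^1}+\|f_2'(V_t)+\mu B^*Y_t\|_{H^{-1}}=O(t^{-5/6}). \tag{3.8}$$

*Proof.* Near $\Gamma$ and outside $S_t$ we have $|n|\ge\delta\psi$. There (3.4) gives
$$|Y_t|^2=1-cn^2+\tfrac13c\psi^2\delta^2+O(|n|^3)\le1-\tfrac23cn^2+O(|n|^3).$$
This is less than $1$ in a fixed neighborhood of $\Gamma$. Outside that neighborhood, $|\hat p|$ is bounded away from $1$. So $|Y_t|\le1$ for large $t$. The field $\nabla V_{t'}$ is a nonnegative multiple of $N$ and vanishes outside $S_{t'}\subset S_t$. This proves the first assertions.

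The time derivative of the profile is the Lipschitz function
$$\dot U_t=\tfrac a4\,\tau(\delta^2-\tau^2)1_{S_t},\qquad \nabla\dot U_t=\tfrac a4(\delta^2-3\tau^2)1_{S_t}\nabla\tau .$$
Hence $\|\dot U_t\|_{H^1}=O(t^{-5/6})$ and $\|\dot U_t\|_1=O(\delta^4)$.

Let $t\le t'\le t+1$. The set $S_t\setminus S_{t'}$ has area $O(t^{-4/3})$. On it, both $\nabla\dot U_{t'}-\nabla\dot U_t$ and $Y_{t'}-Y_t$ are $O(t^{-2/3})$. Elsewhere they are $O(t^{-5/3})$. The time derivative of $V_t-U_t$ is $O(t^{-3/2})$ in $H^1$. Therefore
$$\|V_{t'}-V_t-(t'-t)\dot U_t\|_{H^1}+\|Y_{t'}-Y_t\|_2=O(t^{-4/3}). \tag{3.9}$$

Apply Lemma 3.3 with $V=V_t$, $Z=V_{t+1}-V_t$ and $Y=Y_t$. Since $f_2'(u^*)+\mu B^*\hat p=0$, the residual is
$$r=K^*K(V_t-u^*)+B^*F+O(\delta^4)\ \text{ in }H^{-1},\qquad F=\epsilon\nabla\dot U_t+\mu(Y_t-\hat p).$$
Outside $S_t$ we have $F=\mu\delta^2\xi$. On $S_t$ we have $\nabla\tau=\nu/\psi+O(\delta)$, and (3.3) gives $\epsilon a/(4\psi)=\mu c\psi^2/6$. Together with (3.4), this yields
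$$F=\frac{\mu c}{6}(\psi^2\delta^2-3n^2)\nu+\frac{\mu c}{2}n^2\nu+O(\delta^3)=\mu\delta^2\xi+O(\delta^3)\quad\text{on }S_t .$$
The terms in $n^2$ cancel precisely because $\psi$ solves (2.6).

Since $S_t$ has area $O(\delta)$, we obtain $\|F-\mu\delta^2\xi\|_2=O(\delta^{7/2})$. By (3.6), it follows that
$$\|r\|_{H^{-1}}=O(\delta^{7/2})=O(t^{-7/6}).$$
Lemma 3.3 gives $TW_t=(V_{t+1},Y_t)+O(t^{-7/6})$. Combining this with (3.9) proves (3.7). The bounds (3.8) follow from the same estimates, because $\|Z\|_{H^1}=O(t^{-5/6})$. ∎

### 3.3. Asymptotics of the iterates

The defects in (3.7) are summable, so the iterates stay within a bounded $H^1$ distance of the profile. To describe their $L^2$ error we need a finer estimate.

**Lemma 3.8.** *Let $u^*$ be a nondegenerate minimizer. Suppose that $\|u-U_t\|_{H^1}=O(1)$ and $E(u)-E(u^*)=O(t^{-1/2})$. Then $\|u-U_t\|_2=O(t^{-1/5})$.*

*Proof.* Put $\varrho=t^{-1/5}$ and $\varepsilon=t^{-1/2}$, so that $\varepsilon^2\varrho^{-3}=\varrho^2$. Fix a tubular neighborhood $\{d<r_0\}$ of $\Gamma$.

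For a unit vector $\mathbf v$ we have
$$1-p^*\cdot\mathbf v\ge c_0d^2,\qquad 2(1-p^*\cdot\mathbf v)\ge|\mathbf v-p^*|^2 .$$
In the tube, $p^*\cdot\mathbf e=O(d)$. It follows that $d\,|\mathbf v\cdot\mathbf e|\le C(1-p^*\cdot\mathbf v)$. Thus (2.3) gives
$$\int_{\mathbb T}d^2|\nabla u|+\int_{\{d<r_0\}}d\,|\partial_su|+\|K(u-u^*)\|_2^2\le C\varepsilon . \tag{3.10}$$

Fix $j$. Let $m_j$ be the mean of $u-U_t$ on the smooth connected domain $\Omega_j\cap\{d>r_0/2\}$, and put $f=u-U_t-m_j$ on $\Omega_j$. Since $\varrho/\delta\to\infty$, we have $\nabla f=\nabla u$ where $d\ge\varrho$. The Poincaré–Sobolev inequality and (3.10) show that the $L^2$ norm of $f$ on $\Omega_j\cap\{d>r_0/2\}$ is $O(\varepsilon)$.

Now consider one boundary collar of $\Omega_j$, with $n$ oriented into $\Omega_j$. Integrating $f_n$ from the inner part of the collar, and using (3.10), gives
$$\int|f(s,n)|\,ds\le C\varepsilon n^{-2}\qquad(\varrho\le n\le r_0).$$
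Consequently $\sup_s|f(s,n)|\le C\varepsilon n^{-2}+\int|f_s|\,ds$ for almost every such $n$. Multiplying these two bounds and using (3.10) again, we find
$$\int_\varrho^{r_0}\!\!\int f^2\,ds\,dn\le C\int_\varrho^{r_0}\frac{\varepsilon}{n^2}\Big(\frac{\varepsilon}{n^2}+\int|f_s|\,ds\Big)dn\le C\varepsilon^2\varrho^{-3}=C\varrho^2 .$$
For $0<n<\varrho$, compare $f(s,n)$ with $f(s,n+\varrho)$. This gives
$$\int_0^\varrho\!\!\int f^2\,ds\,dn\le2\int_\varrho^{2\varrho}\!\!\int f^2\,ds\,dn+C\varrho^2\|\nabla(u-U_t)\|_2^2\le C\varrho^2 .$$
We have proved that $\|u-U_t-\sum_jm_j1_{\Omega_j}\|_2=O(\varrho)$.

Finally, (3.5) and (3.10) give $\|K(u-U_t)\|_2=O(\sqrt\varepsilon+\delta^2)=O(\varrho)$. By (A2), each $m_j$ is $O(\varrho)$, and the lemma follows. ∎

We can now state the main result.

**Theorem 3.9.** *Let $u^*$ be a nondegenerate minimizer, let $\psi$ solve (2.6), and put $t=(1-\kappa)k$. As $k\to\infty$, the following statements hold.*

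*(i) The last iterate follows the edge profile:*
$$\|u^k-U_t\|_{H^1}=O(1),\qquad \|u^k-U_t\|_2=O(k^{-1/5}).$$

*(ii) Its squared error is*
$$\|u^k-u^*\|_2^2=\frac{33}{280}\,t^{-1/3}\int_\Gamma a^2\psi\,ds+O(k^{-11/30}).$$

*(iii) If $\kappa=0$ and $m=\lceil k^{5/6}\rceil$, then*
$$E(\bar u^{k,m})-E(u^*)=\frac{3\epsilon}{20}\,k^{-2/3}\int_\Gamma\frac{a^2}{\psi}\,ds+O(k^{-5/6}).$$

*Proof.* Apply Lemma 3.2 to $W^j=W_{hj}$, starting from a large fixed $k_0$. By (3.7), the number $D$ is bounded independently of $k$. Hence $\|u^k-V_t\|_{H^1}=O(1)$, which is the first bound in (i). By (3.8), we also have $\sum_j\|Rw^j\|^2<\infty$. The terms of this series are nonincreasing, so $\|Rw^k\|=O(k^{-1/2})$.

We compute $E(V_t)$ from (2.3), with $\hat p$ in place of $p^*$. On $S_t$ we have $1-\hat p\cdot N=\frac12cn^2+O(\delta^3)$. Also $\frac12\int_{-1}^1x^2\Phi'(x)\,dx=\frac15$. Using (3.6) and then (3.3), we get
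$$E(V_t)-E(u^*)=\frac{\mu\delta^2}{10}\int_\Gamma ac\psi^2\,ds+O(\delta^3)=\frac{3\epsilon\delta^2}{20}\int_\Gamma\frac{a^2}\psi\,ds+O(\delta^3). \tag{3.11}$$

Let $\hat u$ be the first component of $Tw^k$. Inequality (3.1) with $v=V_t$ gives $E(\hat u)-E(u^*)=O(k^{-1/2})$. We have $\|\hat u-u^k\|_{H^1}=O(k^{-1/2})$, and $u^k$ is bounded in $L^2$. Therefore $E(u^k)-E(u^*)=O(k^{-1/2})$ as well. Lemma 3.8 completes the proof of (i).

For (ii), note that $\int_{-1}^1(\Phi-\operatorname{sign})^2=33/70$. The odd part of the Jacobian does not contribute, so
$$\|U_t-u^*\|_2^2=\frac{33}{280}\,\delta\int_\Gamma a^2\psi\,ds .$$
By (i), replacing $U_t$ with $u^k$ changes this quantity by $O(k^{-1/6}k^{-1/5})=O(k^{-11/30})$.

For (iii), inequality (3.2) with $v=V_k$ gives $E(\bar u^{k,m})\le E(V_k)+O(k^{-5/6})$. Conversely, Lemma 3.7 shows that $f_2'(V_k)+\mu B^*Y_k$ is a subgradient of $E$ at $V_k$, with $H^{-1}$ norm $O(k^{-5/6})$. Moreover,
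$$\|\bar u^{k,m}-V_k\|_{H^1}=O(1+mk^{-5/6})=O(1).$$
Hence $E(\bar u^{k,m})\ge E(V_k)-O(k^{-5/6})$, and (3.11) proves (iii). ∎

The last theorem needs no structural assumption on the minimizer. Its first part adapts the mollification argument of [8, 9], and Theorem 3.9(iii) attains the same order. Its second part shows that no minimizer with an edge beats the order in Theorem 3.9(ii).

**Theorem 3.10.** *Let $b\in L^2$ be arbitrary, and let $u^*\in BV(\mathbb T)$ be any minimizer of (1.1).*

*(i) If $\kappa=0$, then $E(\bar u^{0,k})-E(u^*)=O(k^{-2/3})$.*

*(ii) If the jump set of $u^*$ has positive length, then there is $c_3>0$ such that $\|u^k-u^*\|_2^2\ge c_3k^{-1/3}$ for all large $k$.*

*Proof.* We first check that $u^*$ is bounded. The function $\eta=f_2'(u^*)/\mu$ is smooth, and $-\eta\in\partial\,\mathrm{TV}(u^*)$. For large $\Lambda$, put $f=(u^*-\Lambda)_+$. The coarea formula gives $\mathrm{TV}(u^*)=\mathrm{TV}(u^*-f)+\mathrm{TV}(f)$. Hence, by the Poincaré–Sobolev inequality,
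$$\mathrm{TV}(f)\le-\int\eta f\le C\,|\{u^*>\Lambda\}|^{1/2}\,\mathrm{TV}(f).$$
This forces $f=0$ when $\Lambda$ is large. The lower bound is obtained in the same way.

Let $v$ be the convolution of $u^*$ with an even nonnegative mollifier of width $\delta=k^{-1/3}$. Then $\mathrm{TV}(v)\le\mathrm{TV}(u^*)$. Since $Ku^*$ is smooth, $K(v-u^*)=O(\delta^2)$. Also $\|\nabla v\|_2^2\le\|\nabla v\|_\infty\|\nabla v\|_1=O(\delta^{-1})$.

Let $X$ minimize $E(u)+\|u\|_Q^2/(2k)$ over $H^1$. Comparison with $v$ gives
$$E(X)-E(u^*)=O(k^{-2/3}),\qquad \|X\|_Q=O(k^{1/6}).$$
The optimality condition provides a field $Y$ with
$$|Y|\le1,\qquad Y\cdot\nabla X=|\nabla X|,\qquad f_2'(X)+\mu B^*Y=-QX/k .$$
Lemma 3.3 with $Z=0$ yields $\|R(X,Y)\|=O(k^{-5/6})$. Now apply Lemma 3.2 to the constant sequence $W^j=(X,Y)$, $0\le j\le k$. We obtain
$$\|u^k\|_{H^1}=O(k^{1/6}),\qquad \sum_{j<k}\|Rw^j\|^2=O(k^{1/3}).$$
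Part (i) follows from (3.2) with $v=X$.

For (ii), we use the slicing theorem for $BV$ functions [11, Section 3.11]. For one of the two coordinate directions $\mathbf v$, the restriction of $u^*$ has a jump on a set of lines of positive measure. By Fatou's lemma, there is $c_4>0$ such that
$$\|u^*(\cdot+\sigma\mathbf v)-u^*\|_2\ge c_4\sqrt\sigma$$
for all small $\sigma>0$. The left side is at most $2\|u^k-u^*\|_2+\sigma\|\nabla u^k\|_2$. Take $\sigma=c_5k^{-1/3}$ with $c_5$ small, and (ii) follows. ∎

## 4. Examples

In this section, we exhibit nondegenerate minimizers and read off the effect of the parameters. Suppose that $p^*$ has the geometric properties in (A1), and that $\operatorname{div}p^*=K^*\zeta$ for some $\zeta\in L^2$. Then (A1) holds for the data $b=Ku^*-\mu\zeta$.

### 4.1. Straight edges

Take any smooth kernel with $\hat g(1,0)\ne0$, for example a periodized Gaussian. Let
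$$u^*=a1_{\{0<x_1<1/2\}},\qquad p^*=(\cos2\pi x_1,0).$$
Then $\operatorname{div}p^*$ lies in the range of $K^*$, and (A2) holds. On both edges $q=4\pi^2$, so $\psi$ is constant. Theorem 3.9 gives
$$\|u^k-u^*\|_2^2\sim\frac{33a^2}{140}\left(\frac{3a\epsilon}{8\pi^2\mu(1-\kappa)k}\right)^{1/3}.$$

### 4.2. Curved edges

Let $g$ be radial and nonnegative, with sufficiently small support. Take the field $-\phi(|x|)x/|x|$, where $\phi\ge0$ is smooth, is supported in $(1/8,3/8)$, and has a unique nondegenerate maximum. Its image under $K^*$ is radial and $C^2$-close to it. After normalization, this image serves as $p^*$, and $\Gamma$ is the circle on which its length is maximal. Thus a disc is a nondegenerate minimizer for suitable data, and $\psi=(3a\epsilon/(2\mu q))^{1/3}$.

More generally, take any $u^*$ as in Section 2.2 and any smooth positive function $q$ on $\Gamma$. Let $\chi$ be smooth with small support, with $\chi(x)=1-x^2$ near zero and $0\le\chi(x)<1$ for $x\ne0$. Set $p^*=\chi(n\sqrt{q/2})\,\nu$ and $\eta=\operatorname{div}p^*$. Define a kernel by
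$$\hat g(0)=1,\qquad \hat g(\ell)=\sigma\big(|\hat\eta(\ell)|^{1/2}+e^{-|\ell|}\big)\quad(\ell\ne0).$$
For small $\sigma>0$, this kernel is smooth and positive, $K$ is injective, and $\eta$ lies in the range of $K^*$. By (2.5), the potential in (2.6) is the prescribed $q$. Hence every such edge configuration occurs for some blur and some data. On a curve where $q$ is not constant, the width of the layer varies along the edge.

### 4.3. The PSNR curve

Equation (2.6) shows that $\psi$ is proportional to $\epsilon^{1/3}$. Therefore Theorem 3.9(ii) gives
$$10\log_{10}\frac{255^2}{\|u^k-u^*\|_2^2}=\frac{10}{3}\log_{10}\frac{(1-\kappa)k}{\epsilon}+C_*+o(1),$$
where $C_*$ depends only on the problem (1.1). Doubling $k$ gains $\frac{10}3\log_{10}2\approx1.003$ dB asymptotically, and so does halving $\epsilon$. Neither the dual step $\lambda$ nor the initial point appears in the law. Relaxation costs $\frac{10}{3}\log_{10}\frac1{1-\kappa}$ dB, which agrees with the observation in [1] that $\kappa=0$ performs best.

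## 5. Conclusion

We have determined the asymptotic shape of the iterates of $\mathrm{FP^2O_\kappa\_QN}$ for TV deblurring in the continuum limit. Near a nondegenerate edge the iterates are self-similar, with a cubic cross-section and a width governed by (2.6). This gives exact constants for the squared error of the last iterate and for the objective error of short averages. For arbitrary data, a minimizer with an edge is approached no faster than this law allows, up to a constant factor. Edges with corners or junctions, and nonsmooth kernels such as the box blur, are not covered by the profile theorem.
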